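\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\bm{D}}
\newcommand{\Dh}{\bm{\widehat{D}}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Rev}{\textsc{Rev}}
\newcommand{\Bad}{\textsc{Bad}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\vv}{\bm{v}}
\newcommand{\s}{\bm{s}}
\newcommand{\far}{\Psi^{\mathrm{far}}}
\newcommand{\near}{\Psi^{\mathrm{near}}}

\title{Strong Revenue Monotonicity Beyond Matroids,\\ up to a Triple Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller often knows only a lower bound on each bidder's value distribution. Devanur, Huang, and Psomas (2016) proved that under a matroid constraint, Myerson's auction for the lower bounds earns at least its predicted revenue on all larger distributions. Once bidders can be complements, that auction may lose almost everything.

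We show that a different mechanism nearly restores the guarantee. For every downward-closed environment with $n$ bidders and every product prior, there is a dominant strategy mechanism that earns an $\Omega(1/\log\log\log n)$ fraction of the prior's optimal revenue on every stochastically dominating product distribution. There is no assumption of regularity or of closeness between the two distributions. The true values may even be correlated, provided that their conditional distributions dominate the prior. We also give a first-price auction that earns a constant fraction in every Bayes--Nash equilibrium for independent values. Without downward closure, every dominant strategy mechanism can lose a factor $\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}

Myerson's auction \cite{Myerson} maximizes revenue when the seller knows the bidders' value distributions. Often her knowledge is one-sided. She may have data only on bidders with weaker side information than the current ones, or only a lower confidence bound on demand. She then holds a product distribution $\Dh$ and knows that the true distribution $\D$ stochastically dominates it. She would like to be sure of earning $\Opt(\Dh)$, the revenue that her pessimistic estimate predicts.

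\paragraph{Strong Revenue Monotonicity}
Devanur, Huang, and Psomas \cite{DHP} met this question in their model of auctions with side information. They proved that if the feasible sets of winners form a matroid, then the optimal auction for $\Dh$ earns at least $\Opt(\Dh)$ on every dominating product distribution. This property later became the basis of nearly optimal sample complexity bounds \cite{GHZ,GHTZ}.

\paragraph{Beyond Matroids}
Chen, Huang, Majdi, and Yan \cite{CHMY} showed that matroids are the only downward-closed set systems with this property. The failure can be total, as a three-bidder system used in \cite{ADK} illustrates. The seller may serve any subset of $\{1,2\}$, or else bidder $3$ alone. Under $\Dh$, bidder $3$ has value $1$. Each of the others has value $2$ with probability $\epsilon^2$ and value $\epsilon$ otherwise. For small $\epsilon$ all virtual values are positive. If bidders $1$ and $2$ in fact both have value $2$, each would still win with a bid of $\epsilon$. The auction then earns $2\epsilon$, although $\Opt(\Dh)\ge 1$.

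Complementary bidders can thus displace a paying bidder while each of them relies on the others to win. This rules out one mechanism, and leaves open what the seller can guarantee by other means. We ask: \emph{what fraction of $\Opt(\Dh)$ can a single mechanism earn on all dominating distributions?}

The usual bucketing of values loses a factor $O(\log n)$, and we know of no better published bound. We reduce the loss to $O(\log\log\log n)$ in dominant strategies and to $O(1)$ in equilibrium.

\paragraph{Techniques}
By the minimax theorem, it suffices to earn high revenue on any known mixture of dominating distributions. Such a mixture is correlated. Linear programming duality assigns it virtual values, and our task is to find feasible allocations with large virtual welfare.

Our first ingredient converts the correlated bids into \emph{exactly independent} surrogates for $\Dh$. It ensures that a bidder who receives no surrogate changes the probability of any outcome by at most a factor $e$. The conversion is a Schr\"odinger bridge, that is, a Sinkhorn scaling \cite{Sinkhorn,Csiszar}.

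The difficulty is that the virtual value which $\Dh$ places at one price may, under the true distribution, sit at a much higher price. A high bid must therefore be able to stand in for a lower one. Bounded influence prevents it from standing in for all lower prices at once. We treat short and long displacements separately. For displacements of $O(\log\log n)$ scales, an entropy argument predicts which lower price will matter. Its cost is the logarithm of the number of candidates, and this is the only non-constant loss in the proof. For longer displacements, the high bids are so valuable that a tiny fraction of their value suffices to win them an allocation.

\subsection{Other Related Work}

\paragraph{Revenue Monotonicity}
The closest work is \cite{CHMY}. It proves an additive approximate guarantee for Myerson's auction in all single parameter environments when $\D$ is \emph{close} to $\Dh$. We allow arbitrary distance. Arsenis, Drosis, and Kleinberg \cite{ADK} study a related model in which some bidders are misspecified, and find that matroids are again the boundary for Myerson's auction. The weaker notion of monotonicity lets the mechanism depend on $\D$. It holds in all single parameter environments (see \cite{Yao}). With several items it fails \cite{HR}, but holds approximately for independent items \cite{RW,Yao,CCW}.

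\paragraph{Sources of the Tools}
Surrogate types come from black-box reductions in Bayesian mechanism design \cite{HL}. Reading Lagrange multipliers as virtual values follows \cite{CDW}. Our entropy argument is of the kind used to reduce correlation by conditioning \cite{RT}, and bounded influence is in the spirit of differential privacy \cite{MT}. Equilibrium guarantees can also be sought by asking bidders to report the prior \cite{CR}. Our first-price auction asks only for a bid.

\subsection{Future Directions}
We do not obtain a constant factor in dominant strategies, and we know no super-constant lower bound for downward-closed environments. Our dominant strategy mechanism solves a convex program of exponential size, and an efficient construction remains open. The constants in our proofs are large and have not been optimized.

\section{Preliminaries}

\subsection{Single Parameter Revenue Maximization}
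There are $n$ bidders with private values $v_i\ge0$ and utilities $v_ix_i-p_i$. The feasible allocations form a compact convex set $\X\subseteq[0,1]^n$, such as the set of lotteries over a set system. Unless stated otherwise, $\X$ is \emph{downward-closed}: if $\bm 0\le \bm x'\le \bm x\in\X$, then $\bm x'\in\X$. After deleting bidders who can never be served and rescaling the others' allocations and values, we may assume that $\X$ contains every unit vector.

A mechanism is \emph{truthful} if, for all bids of the others, reporting her value maximizes a bidder's utility and makes it non-negative. Utilities are in expectation over the mechanism's coins. By \cite{Myerson}, a truthful allocation is non-decreasing in the bidder's own bid, and
\begin{equation}\label{eq:pay}
p_i(\vv)\le v_ix_i(\vv)-\int_0^{v_i}x_i(p,\vv_{-i})\,dp .
\end{equation}
Conversely, every non-decreasing allocation is truthful when payments satisfy \eqref{eq:pay} with equality. We write $\Rev(M,\D)$ for the expected revenue of $M$ on $\D$, and $\Opt(\Dh)$ for the supremum of $\Rev(M,\Dh)$ over truthful $M$. We assume $0<\Opt(\Dh)<\infty$.

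For $\bm y\ge\bm 0$, let $f(\bm y)=\max_{\bm x\in\X}\langle \bm x,\bm y\rangle$. This function is monotone, homogeneous, and subadditive. We use the following \emph{thinning} fact. Suppose that, given a random vector $\bm Y$, each coordinate is kept with probability at least $\alpha$ and is otherwise set to zero. Then the result has expected $f$-value at least $\alpha\,\E f(\bm Y)$, as one sees by reusing the maximizer for $\bm Y$.

\subsection{Dominated Priors}
Let $\Dh=\widehat D_1\times\dots\times\widehat D_n$, and let $Q_i(p)=\Pr_{\hat v_i\sim\widehat D_i}[\hat v_i\ge p]$.

\begin{definition}
A joint distribution $\D$ \emph{dominates} $\Dh$, written $\D\succeq\Dh$, if $\Pr_{\D}[v_i\ge p\mid \vv_{-i}]\ge Q_i(p)$ almost surely, for all $i$ and $p$.
\end{definition}

For a product distribution $\D$, this is the coordinate-wise stochastic dominance of \cite{DHP}. The relation is preserved under mixtures. Drawing the coordinates one at a time shows that it yields a coupling of $\vv\sim\D$ and $\hat\vv\sim\Dh$ with $\vv\ge\hat\vv$.

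\section{Main Results}

Table~\ref{tab} lists the factors by which the guaranteed revenue can fall short of $\Opt(\Dh)$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Environment}&\textbf{Mechanism}&\textbf{Loss factor}\\\hline
Matroid&Myerson's auction for $\Dh$&$1$ \cite{DHP}\\\hline
Downward-closed&Myerson's auction for $\Dh$&unbounded\\\hline
Downward-closed&Bucketing&$O(\log n)$\\\hline
Downward-closed&Best truthful mechanism&$O(\log\log\log n)$ (Theorem~\ref{thm:main})\\\hline
Downward-closed&First-price, every equilibrium&$O(1)$ (Theorem~\ref{thm:fp})\\\hline
General&Best truthful mechanism&$\Omega(\sqrt n)$ (Theorem~\ref{thm:lb})\\\hline
\end{tabular}
\caption{The cost of knowing only a dominated prior.}\label{tab}
\end{table}

\subsection{Dominant Strategies}
\begin{theorem}\label{thm:main}
For every downward-closed $\X$ and every product distribution $\Dh$, there is a truthful mechanism $M$ such that
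\[
\Rev(M,\D)\ \ge\ \frac{\Opt(\Dh)}{O(\log\log\log n)}\qquad\text{for all }\D\succeq\Dh .
\]
The hidden constant is universal.
\end{theorem}

\subsection{Equilibria of a First-price Auction}
\begin{theorem}\label{thm:fp}
For every downward-closed $\X$ and every product distribution $\Dh$, there is a randomized pay-your-bid auction with finitely many allowed bids that has the following property. For every product distribution $\D\succeq\Dh$, every Bayes--Nash equilibrium has revenue $\Omega(\Opt(\Dh))$.
\end{theorem}

\subsection{Beyond Downward Closure}
\begin{theorem}\label{thm:lb}
Let $n$ be odd, and let $\X$ be the segment from $\bm 0$ to $\bm 1$. There is a product distribution $\Dh$ with $\Opt(\Dh)=\Omega(\sqrt n)$ such that every truthful mechanism earns at most $2$ on some product distribution $\D\succeq\Dh$.
\end{theorem}

\subsection{A Coupling with Bounded Influence}
The next lemma does not refer to auctions and may have other uses. Each bidder owns a countable set of \emph{token types}. Type $t$ has intensity $c_t>0$, where $\sum_tc_t<\infty$. A \emph{configuration} $u$ is a finite multiset of tokens. Let $\nu$ be the law under which the numbers of tokens of the types $t$ are independent Poisson variables with means $c_t$. Call $u$ \emph{$i$-free} if it has no token of bidder $i$. For such $u$ and a type $t$ of bidder $i$, we have $\nu(u+t)=c_t\nu(u)$. When $i$ is clear, $(j,\s)$ denotes the profile with $v_i=j$ and $\vv_{-i}=\s$.

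\begin{lemma}[Coupling]\label{lem:coupling}
Let $\mu$ be any distribution on $\{0,\dots,K\}^n$. Let $\kappa_t:\{0,\dots,K\}\to\mathbb R_{\ge0}$ satisfy $\kappa_t(0)=0$ and $\sum_{t\text{ of bidder }i}\kappa_t(j)\le1$ for all $i,j$. Then there are distributions $\pi(\cdot\mid\vv)$ on configurations with $\sum_{\vv}\mu(\vv)\pi(\cdot\mid\vv)=\nu$ and the following property. Let $u$ be $i$-free, let $t$ be a type of bidder $i$, and put $\beta(\s)=\pi(u\mid 0,\s)/\nu(u)$. Then, for all $j$ and $\s$,
\begin{gather}
\frac{\beta(\s)}{e}\ \le\ \frac{\pi(u\mid j,\s)}{\nu(u)}\ \le\ \beta(\s),\label{eq:infl}\\
\pi(u+t\mid j,\s)\ \ge\ \frac{c_t\,\nu(u)}{e}\cdot
\frac{\beta(\s)\,(c_t+\kappa_t(j))}{\sum_{j',\s'}\mu(j',\s')\,\beta(\s')\,(c_t+\kappa_t(j'))}.\label{eq:add}
\end{gather}
\end{lemma}

\subsection{Organization of the Proofs}
Section~\ref{sec:coupling} proves Lemma~\ref{lem:coupling}, and Section~\ref{sec:ladder} discretizes the prior. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Theorem~\ref{thm:fp} is proved in Section~\ref{sec:fp}, which needs only Section~\ref{sec:ladder}. Section~\ref{sec:ext} proves Theorem~\ref{thm:lb} and returns to side information.

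\section{Proof of the Coupling Lemma}\label{sec:coupling}

Define $L(u,\vv)=\prod_{t\in u}\big(1+\kappa_t(v_{i(t)})/c_t\big)$, where $i(t)$ owns $t$ and tokens are counted with multiplicity. Then $L\ge1$ and $\E_\nu L(u,\vv)\le e^n$. For a real vector $a$ indexed by the support of $\mu$, let
\[
G_a(u)=\sum_{\vv}\mu(\vv)e^{a_{\vv}}L(u,\vv),\qquad
\Phi(a)=\E_\nu\ln G_a(u)-\sum_{\vv}\mu(\vv)a_{\vv}.
\]
The function $\Phi$ is finite and differentiable, and adding a constant to $a$ does not change it. If $\max a=0$, then $\Phi(a)\ge\ln\mu_{\min}+\mu_{\min}\|a\|_\infty$, where $\mu_{\min}$ is the least positive mass of $\mu$. So $\Phi$ has a minimizer $a$. Write $G=G_a$, and define for \emph{every} profile $\vv$
\[
Z(\vv)=\E_\nu\frac{L(u,\vv)}{G(u)},\qquad
\pi(u\mid\vv)=\frac{\nu(u)L(u,\vv)}{G(u)Z(\vv)}.
\]
The condition $\nabla\Phi(a)=0$ says that $Z(\vv)=e^{-a_{\vv}}$ on the support of $\mu$. This gives $\sum_{\vv}\mu(\vv)\pi(u\mid\vv)=\nu(u)$.

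We claim that $Z(0,\s)\le Z(j,\s)\le eZ(0,\s)$. The first inequality holds because bidder $i$'s factors in $L$ are at least $1$. For the second, fix the tokens of the other bidders. Multiplying the Poisson law of $i$'s tokens by her factors in $L$ gives $\exp(\sum_t\kappa_t(j))\le e$ times the Poisson law with intensities $c_t+\kappa_t(j)$. A sample from the latter law is obtained by adding tokens to a sample from the former. Adding tokens can only increase $G$, which proves the claim.

If $u$ is $i$-free, then $L(u,(j,\s))$ does not depend on $j$, so the claim gives \eqref{eq:infl}. Moreover,
\[
\pi(u+t\mid j,\s)=\pi(u\mid j,\s)\,(c_t+\kappa_t(j))\,\frac{G(u)}{G(u+t)} .
\]
The average of the left side under $\mu$ is $\nu(u+t)=c_t\nu(u)$. Solve this equation for $G(u)/G(u+t)$ and substitute. Applying \eqref{eq:infl} to the numerator and to the denominator gives \eqref{eq:add}. \qed

\section{Discretization of the Prior}\label{sec:ladder}

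Let $w_k=4^k$ for $k\in\mathbb Z$.

\begin{definition}
A \emph{ladder} gives each bidder $i$ a finite set of integers, her \emph{rungs}, and a probability $q_{ik}>0$ for each rung $k$. Let $Y_i$ equal $w_k$ with probability $q_{ik}$ and $0$ with the remaining probability, independently across bidders. Put $R_{ik}=w_kq_{ik}$. We require that $\widehat D_i$ stochastically dominates $Y_i$, and that
\begin{equation}\label{eq:lac}
R_{ik'}\le R_{ik}/16\qquad\text{for any two rungs }k<k'\text{ of bidder }i.
\end{equation}
The \emph{value} of the ladder is $V=\E f(\bm Y)$.
\end{definition}

\begin{lemma}\label{lem:ladder}
Choose the unit of money so that $\Opt(\Dh)=1$. There is a ladder with $V\ge1/2560$ in which either every bidder has at most one rung, or all rungs lie in an interval of $O(\log n)$ integers.
\end{lemma}

\begin{proof}
Take a truthful mechanism with revenue at least $3/4$ on $\Dh$. Let $\bar x_i(p)$ be the expected allocation of bidder $i$ when she bids $p$. For $h\in(0,1)$, the set $U_h=\{p:\bar x_i(p)>h\}$ is upward closed. By \eqref{eq:pay}, her expected payment is at most
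\[
\int_0^1(\inf U_h)\,\Pr[\hat v_i\in U_h]\,dh\ \le\ \int_0^1\sup_{p\in U_h}pQ_i(p)\,dh,
\]
where empty sets contribute zero.

Let $T_i=\sup_{p>2}pQ_i(p)$. For an integer $a$, let $p_{ia}$ be the largest $p\in[\frac1{4n},2]$ with $pQ_i(p)\ge16^{-a}$, if there is such a $p$. The maximum is attained because $Q_i$ is upper semicontinuous. Only $a\ge0$ can occur, since $pQ_i(p)\le\Opt(\Dh)$. For all $p$,
\[
pQ_i(p)\le\frac1{4n}+T_i+16\sum_a16^{-a}\,\mathbf 1[p\le p_{ia}].
\]
Hence $T+W\ge1/2$, where $T=\sum_iT_i$ and $W=16\sum_{i,a}16^{-a}\bar x_i(p_{ia})$.

\emph{Case 1: $T\ge1/4$.} For each $i$ with $T_i>0$, choose $p_i>2$ with $p_iQ_i(p_i)\ge T_i/2$. Give her the single rung $k$ with $w_k\le p_i<4w_k$, and set $q_{ik}=Q_i(p_i)$. Posting the price $2$ earns at most $1$, so with probability at least $1/2$ no value reaches $2$. Counting only the outcomes in which exactly one $Y_i$ is positive gives $V\ge T/16$.

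\emph{Case 2: $W\ge1/4$.} Give bidder $i$ the label $a$ with probability $16^{-a}/(2p_{ia})$, and no label with the remaining probability. The prices $p_{ia}$ are non-decreasing in $a$, so the labels $a'\ge a$ have total probability at most $16^{-a}/p_{ia}\le Q_i(p_{ia})$. We can therefore assign the labels, independently across bidders, so that label $a$ implies $\hat v_i\ge p_{ia}$.

Give label $a$ the weight $w_k$, where $w_k\le p_{ia}<4w_k$. The mechanism's allocation collects expected weight at least $\sum_{i,a}16^{-a}\bar x_i(p_{ia})/8=W/128$. Make $k$ a rung if some label has weight $w_k$. For the least such label $a$, set $q_{ik}=16^{-a}/(8w_k)$. Then \eqref{eq:lac} holds. The weight $w_k$ occurs with probability between $q_{ik}$ and $5q_{ik}$. So $\bm Y$ is a thinning of the weights, and $V\ge W/640$. Finally, all weights lie in $[\frac1{16n},2]$.
\end{proof}

If every bidder has at most one rung, there is a simple truthful mechanism. Post the price $w_k$ to a bidder with rung $k$. Among those who accept, choose the allocation of largest revenue. This earns at least $V$ on every $\D\succeq\Dh$. In the other case, keeping only the best $k$ and using the same mechanism gives the $O(\log n)$ bound in Table~\ref{tab}.

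\section{Proof of Approximate Strong Revenue Monotonicity}\label{sec:main}

\subsection{Simplifications}
Fix the ladder from Lemma~\ref{lem:ladder}. We have just handled the case of single rungs. After rescaling money by a power of $4$, we may therefore assume that all rungs lie in $\{1,\dots,K\}$, where $K=O(\log n)$. Let $J$ be the least positive integer with $2^J\ge10^6J^2K\ln(3n)$, and set
\[
\sigma=\frac1{32\ln(2J)},\qquad\delta=\frac1{10^6J^2\ln(3n)}.
\]
Then $J=O(\log\log n)$, $\delta\le\sigma\le1/2$, and $2^{-J}K\le\delta$. It suffices to guarantee revenue $\Omega(\sigma V)$.

\paragraph{Blocks.}
Partition the integers into \emph{blocks} of $2J$ consecutive numbers, and keep only the rungs in the lower half of a block. Shifting the partition by $J$ keeps exactly the other rungs. By subadditivity of $f$, one of the two choices leaves a ladder of value at least $V/2$, and we fix that choice. Let $\tp(k)$ be the largest integer in the block of $k$. Every remaining rung satisfies $\tp(k)-k\ge J$.

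\paragraph{Minimax.}
The \emph{level} of a bid is the largest $j\in\{1,\dots,K\}$ such that the bid is at least $w_j$, or $0$ if there is none. In the rest of this section, $\vv\in\{0,\dots,K\}^n$ denotes a profile of levels. Consider the mechanisms
\[
x_i(\vv)=\sum_{1\le k\le v_i}y_{ik}(\vv_{-i}),\qquad
p_i(\vv)=\sum_{1\le k\le v_i}w_k\,y_{ik}(\vv_{-i}),
\]
where $y\ge0$ and $\bm x(\vv)\in\X$ for all $\vv$. They are truthful and form a compact convex set. If $\D\succeq\Dh$, then the law $\mu$ of the levels satisfies
\begin{equation}\label{eq:dom}
\sum_{j\ge k}\mu(j,\s)\ge q_{ik}\,\mu(\s)\qquad\text{for all }i,\ \s,\text{ and rungs }k\text{ of }i,
\end{equation}
where $\mu(\s)=\sum_j\mu(j,\s)$. The laws satisfying \eqref{eq:dom} form a polytope, and revenue is bilinear. By the minimax theorem, we may fix such a $\mu$ and let the mechanism depend on it. Let $B$ be the best revenue on $\mu$ among these mechanisms. \emph{Our goal is to prove $B=\Omega(\sigma V)$.}

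\paragraph{Duality.}
The following multipliers play the role of virtual values weighted by probability.

\begin{lemma}\label{lem:dual}
There are numbers $\Psi_i(\vv)\ge0$ such that
\begin{equation}\label{eq:line}
\sum_{j\ge k}\Psi_i(j,\s)\ge w_k\sum_{j\ge k}\mu(j,\s)\qquad\text{for all }i,\ \s,\ k\ge1,
\end{equation}
and such that every map $\vv\mapsto\bm x(\vv)\in\X$, monotone or not, satisfies
\begin{equation}\label{eq:test}
\sum_{\vv}\sum_i\Psi_i(\vv)\,x_i(\vv)\le B .
\end{equation}
\end{lemma}

\begin{proof}
By downward closure, $B$ is the maximum of $\sum_{i,k,\s}y_{ik}(\s)\,w_k\sum_{j\ge k}\mu(j,\s)$ over $y\ge0$ and $\bm x(\vv)\in\X$, subject to $\sum_{k\le v_i}y_{ik}(\vv_{-i})\le x_i(\vv)$. These constraints are strict at $y=0$ and $x_i=1/n$. So strong duality holds with some multipliers $\Psi_i(\vv)\ge0$. The Lagrangian is bounded in $y$ exactly when \eqref{eq:line} holds. Its supremum is then $\sum_{\vv}f(\bm\Psi(\vv))$, which therefore equals $B$.
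\end{proof}

We set $\mu=\Psi_i=0$ at levels above $K$. For a given bidder, we call a profile $\s$ of the others' levels a \emph{line}.

\subsection{Failing Strategies}
Two natural approaches explain the construction that follows.

\paragraph{Failing Strategy 1: Lowering Each Bid Separately.}
If $\mu$ were a product distribution, we could map each bid by its quantile to a sample of $Y_i$, and allocate optimally for the result. For a mixture $\mu$, the resulting vector has the right marginals but is correlated. Its expected $f$-value need not be comparable to $V$.

\paragraph{Failing Strategy 2: Accepting a Bid Only at Its Own Level.}
Lemma~\ref{lem:coupling} restores independence. However, \eqref{eq:line} only promises mass of $\Psi$ somewhere at or above $k$. On an equal revenue line, all of this mass may lie at the top. To collect it we must also accept high bids at lower rungs, and Lemma~\ref{lem:coupling} allows a total acceptance weight of only $1$ per bid. So we need to predict where to spend that weight.

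\subsection{Choosing a Time Window}
For each rung $k$ of bidder $i$, let tokens $(i,k)$ arrive during the time interval $[0,1]$ as an independent Poisson process of rate $q_{ik}$. In a configuration $\omega$, give bidder $i$ weight $w_k$ if she has exactly one token and it is $(i,k)$. Otherwise give her weight $0$. Let $\bm S(\omega)\in\X$ be an allocation of maximum weight that gives nothing to bidders of weight $0$. Let $F$ be its expected weight at time $1$. Weight $w_k$ occurs with probability at least $q_{ik}/e$, so thinning gives
\begin{equation}\label{eq:F}
F\ge V/(2e).
\end{equation}
Serving one bidder shows $F\ge R_{ik}/e$. Together with \eqref{eq:lac}, this gives $\sum_{i,k}R_{ik}\le3nF$.

Let $\omega_\theta$ consist of the tokens that arrive by time $\theta$. Define the martingales
\[
m^\theta_{ik}=\E\big[S_i(\omega_1+(i,k))\,\big|\,\omega_\theta\big],\qquad r^\theta_{ik}=R_{ik}\,m^\theta_{ik}.
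\]
They are functions of $\omega_\theta$, and they vanish unless $\omega_\theta$ is $i$-free. Adding the token $(i,k)$ to an $i$-free configuration multiplies its probability at time $1$ by $q_{ik}$. Hence $\sum_{i,k}\E r^\theta_{ik}=F$ for every $\theta$.

For a block $I$ that contains rungs of $i$, put $r^\theta_{iI}=\sum_{k\in I}r^\theta_{ik}$ and $p^\theta_{ik}=r^\theta_{ik}/r^\theta_{iI}$. If $r^\theta_{iI}=0$, let $p^\theta_{ik}$ be uniform over these rungs. Thus $p^\theta$ predicts, at time $\theta$, which rung of the block will matter.

\begin{lemma}\label{lem:window}
There is a time $\tau\in[\frac12,1]$ such that
\begin{align}
\sum_{i,I}\sum_{k\in I}\E\big|r^\tau_{ik}-r^\tau_{iI}\,p^{\tau-\sigma}_{ik}\big|&\le \frac F2,\label{eq:role}\\
\sum_{i,k}\E\big|r^\tau_{ik}-r^{\tau-\delta}_{ik}\big|&\le\frac F{300J}.\label{eq:stable}
\end{align}
\end{lemma}

\begin{proof}
Let $H_1(\theta)=\sum_{i,k}\E[r^\theta_{ik}\ln p^\theta_{ik}]$ and $H_2(\theta)=\sum_{i,k}\E[r^\theta_{ik}\ln m^\theta_{ik}]$. A bidder has at most $J$ rungs in a block, so $-F\ln J\le H_1\le0$. The log-sum inequality and $\sum R_{ik}\le3nF$ give $-F\ln(3n)\le H_2\le0$. For $\theta\le\tau$, the martingale property gives
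\[
H_1(\tau)-H_1(\theta)=\sum_{i,I}\sum_{k\in I}\E\Big[r^\tau_{ik}\ln\frac{r^\tau_{ik}}{r^\tau_{iI}\,p^\theta_{ik}}\Big],\qquad
H_2(\tau)-H_2(\theta)=\sum_{i,k}\E\Big[r^\tau_{ik}\ln\frac{r^\tau_{ik}}{r^\theta_{ik}}\Big].
\]
Each expression is $F$ times a Kullback--Leibler divergence between probability measures on pairs $(i,k)$ together with the arrival history. In particular, $H_1$ and $H_2$ are non-decreasing.

Draw $\tau$ uniformly from $[\frac12,1]$. The increment of $H_1$ over $[\tau-\sigma,\tau]$ has mean at most $2\sigma F\ln J$. The increment of $H_2$ over $[\tau-\delta,\tau]$ has mean at most $2\delta F\ln(3n)$. For some $\tau$, both increments are at most twice these bounds. Pinsker's inequality $\|P-P'\|_1\le\sqrt{2\,\mathrm{KL}(P\|P')}$ then bounds the two sums in the lemma by $F\sqrt{8\sigma\ln J}$ and $F\sqrt{8\delta\ln(3n)}$, respectively.
\end{proof}

\subsection{Coupling the Window with the Bids}
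Let $z$, $u$, and $z'$ be the tokens that arrive before, during, and after the window $[\tau-\sigma,\tau]$. We draw $z$ and $z'$ independently of the bids. Only $u$ will be coupled with them.

Fix $z$. For a rung $k$ of bidder $i$ and for $k\le j\le\tp(k)$, define
\[
\tilde p_{ik}=p^{\tau-\sigma}_{ik}+\frac1J,\qquad
g_{ikj}=\frac{\tilde p_{ik}}{\sum_{\text{rungs }k'\in[k,j]}\tilde p_{ik'}}\le1 .
\]
Within a block, the numbers $\tilde p_{ik}$ are at least $1/J$ and sum to at most $2$. Comparing the sum with an integral gives $\sum_kg_{ikj}\le1+\ln(2J)$ for every $j$.

Independently refine each token $(i,k)$ of the window into the type $t=(i,k,j)$ with probability $2^{k-j-1}$, for $j\ge k$. Call this type \emph{active} if $j\le\tp(k)$. The allocation $\bm S$ ignores the refinement. The intensities, and our choice of $\kappa$, are
\[
c_t=\sigma\,2^{k-j-1}q_{ik},\qquad
\kappa_t(v_i)=\frac\sigma2\,g_{ikj}\,\mathbf 1[v_i=j]\quad\text{for active }t,
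\]
with $\kappa_t=0$ for all other types. Since $\frac\sigma2(1+\ln(2J))\le1$, Lemma~\ref{lem:coupling} applies. Let $\pi$ be the resulting kernel, which depends on $z$. In the rest of this section, $\E$ averages over $z$ and $u\sim\nu$ unless stated otherwise. We abbreviate $m_{ik}=m^\tau_{ik}(z+u)$, and define $r_{ik}$ and $r_{iI}$ likewise.

\paragraph{Good and Bad Rungs.}
Fix $i$, $z$, and an $i$-free $u$, and omit the index $i$. Let $\beta$ be as in Lemma~\ref{lem:coupling}. Averaging \eqref{eq:infl} over $\mu$ gives
\begin{equation}\label{eq:beta}
1\le\sum_{\s}\mu(\s)\beta(\s)\le e .
\end{equation}
For an active type $t=(i,k,j)$, let
\[
\lambda_{kj}(\s)=R_k\,\mu(\s)+2^{j-k}w_k\,g_{kj}\,\mu(j,\s),\qquad
\Lambda_{kj}=\sum_{\s}\beta(\s)\lambda_{kj}(\s)\ \ge\ R_k .
\]
We have $\sum_{v_i}\mu(v_i,\s)(c_t+\kappa_t(v_i))=(c_t/R_k)\lambda_{kj}(\s)$. So \eqref{eq:add} becomes
\begin{equation}\label{eq:add2}
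\pi(u+t\mid v_i,\s)\ \ge\ \nu(u)\,\frac{R_k\,\beta(\s)\,(c_t+\kappa_t(v_i))}{e\,\Lambda_{kj}} .
\end{equation}
Split the multipliers on each line at the top of the block:
\[
\near_j(\s)=\sum_{j\le j'\le\tp(j)}\Psi(j',\s),\qquad
\far_k(\s)=\sum_{j'>\tp(k)}\Psi(j',\s).
\]
Put $\bar\Psi_j=\sum_{\s}\beta(\s)\Psi(j,\s)$ and $A_j=\sum_{\s}\beta(\s)\near_j(\s)$.

A line $\s$ is \emph{far} for $(k,j)$ if $\far_k(\s)\ge\lambda_{kj}(\s)/4$. The rung $k$ is \emph{bad} if, for some active type $(i,k,j)$, the far lines contribute more than half of $\Lambda_{kj}$. Otherwise it is \emph{good}. These notions depend on $(i,z,u)$. Define
\[
\Bad=\sum_{i,k}\E\big[r_{ik}\,\mathbf 1[k\text{ is bad}]\big].
\]
Configurations that are not $i$-free need no classification, since they have $r_{ik}=0$.

\begin{lemma}\label{lem:good}
If $k$ is good, then $R_k\le8A_k$, and $\Lambda_{kj}\le8(R_k+2^{k-j}A_j)$ for all $k\le j\le\tp(k)$.
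\end{lemma}

\begin{proof}
Since $2^{j-k}w_k=2^{k-j}w_j$, inequality \eqref{eq:line} gives
\[
\lambda_{kj}(\s)\le R_k\mu(\s)+2^{k-j}\near_j(\s)+\far_k(\s).
\]
On a line that is not far, this implies $\lambda_{kj}(\s)\le\frac43\big(R_k\mu(\s)+2^{k-j}\near_j(\s)\big)$. Such lines contribute at least half of $\Lambda_{kj}$. The second claim follows from \eqref{eq:beta} and $8e/3\le8$.

By \eqref{eq:dom} and \eqref{eq:line}, each of the two terms of $\lambda_{kk}(\s)$ is at most $\near_k(\s)+\far_k(\s)$. On a line that is not far for $(k,k)$, we get $\lambda_{kk}(\s)\le4\near_k(\s)$. Hence $R_k\le\Lambda_{kk}\le8A_k$.
\end{proof}

\subsection{Revenue from Good Rungs}

\begin{lemma}\label{lem:near}
If $\Bad\le F/4$, then $B\ge\sigma F/32000$.
\end{lemma}

\begin{proof}
Given $\vv$, draw $z$, then $u\sim\pi(\cdot\mid\vv)$, and then $z'$. Apply \eqref{eq:test} to the expectation of $\bm S(z+u+z')$. For bidder $i$, keep only the window configurations $u+t$, where $u$ is $i$-free and $t=(i,k,j)$ is active. On these her expected allocation is $m_{ik}$. Keeping only the level $v_i=j$ and using \eqref{eq:add2}, we obtain
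\begin{equation}\label{eq:collect}
B\ \ge\ \frac{\sigma}{2e}\sum_{i,k}\E\bigg[r_{ik}\sum_{j=k}^{\tp(k)}\frac{g_{kj}\,\bar\Psi_j}{\Lambda_{kj}}\bigg].
\end{equation}

Fix $i$, $z$, an $i$-free $u$, and a block $I$. On this block, $A_j=\sum_{j\le j'\le\tp(j)}\bar\Psi_{j'}$ is non-increasing in $j$. Say that a rung $k\in I$ has \emph{class} $d\in\mathbb Z$ if $2^{d-1}<A_k\le2^d$. Every good rung has a class, by Lemma~\ref{lem:good}. Let $P_d$ be the sum of $\tilde p_k$ over all rungs of class $d$, so that $\sum_dP_d\le2$.

Let $k$ be a good rung of class $d$, and let $k^*$ be the highest good rung of that class. Put
\[
\varepsilon_k=2^{-d}R_k+2^{k-k^*}.
\]
Consider the levels $j\ge k^*$ of the block that satisfy $A_j>2^{d-2}$. They have three properties.
\begin{itemize}
\item Their masses $\bar\Psi_j$ sum to at least $A_{k^*}-2^{d-2}\ge2^{d-2}$.
\item Every rung in $[k,j]$ has class $d$ or $d-1$, so $g_{kj}\ge\tilde p_k/(P_d+P_{d-1})$.
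\item By Lemma~\ref{lem:good}, $\Lambda_{kj}\le8\cdot2^d\varepsilon_k$.
\end{itemize}
Hence the inner sum in \eqref{eq:collect} is at least $\tilde p_k/(32C_k)$, where $C_k=(P_d+P_{d-1})\varepsilon_k$.

Good rungs of class $d$ satisfy $2^{-d}R_k\le8$. By \eqref{eq:lac}, their numbers $\varepsilon_k$ sum to at most $8\cdot\frac{16}{15}+2\le11$. Thus the $C_k$ of all good rungs of the block sum to at most $44$. Define
\[
\gamma_{iI}=\sum_{\text{good }k\in I}\min\{r_{ik},\ r_{iI}\,p^{\tau-\sigma}_{ik}\},
\]
with $\gamma_{iI}=0$ when $u$ is not $i$-free, and read $0/0$ as $0$. By Cauchy--Schwarz,
\[
\sum_{\text{good }k\in I}\frac{r_{ik}\,\tilde p_k}{C_k}\ \ge\ \frac1{44}\Big(\sum_{\text{good }k\in I}\sqrt{r_{ik}\,\tilde p_k}\Big)^2\ \ge\ \frac{\gamma_{iI}^2}{44\,r_{iI}} .
\]
Since $2e\cdot32\cdot44\le8000$, a second application of Cauchy--Schwarz gives
\[
B\ \ge\ \frac\sigma{8000}\sum_{i,I}\E\frac{\gamma_{iI}^2}{r_{iI}}\ \ge\ \frac{\sigma}{8000\,F}\Big(\sum_{i,I}\E\gamma_{iI}\Big)^2 .
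\]
The vectors $(r_{ik})_{k\in I}$ and $(r_{iI}\,p^{\tau-\sigma}_{ik})_{k\in I}$ both sum to $r_{iI}$. So their coordinate-wise minimum sums to $r_{iI}$ minus half of their $\ell_1$ distance. By \eqref{eq:role}, $\sum_{i,I}\E\gamma_{iI}\ge F-F/4-\Bad\ge F/2$.
\end{proof}

\subsection{Revenue from Bad Rungs}

For bad rungs we use a second allocation rule. We hide a small part of the window. By \eqref{eq:stable}, the allocation to a hidden token can be predicted from the other tokens. We reward hidden tokens only up to this prediction, and we let all other bidders compete with heavily discounted bids. Nearly all predictions are then met. A bidder above the block outbids a hidden token in her place, so she receives at least as much.

\begin{lemma}\label{lem:far}
$\Bad\le F/8+82B$.
\end{lemma}

\begin{proof}
\emph{Step 1: the allocation.} Given $\vv$, draw $z$ and then a window configuration from $\pi(\cdot\mid\vv)$. Declare each of its tokens \emph{hidden} independently with probability $\delta/\sigma$. Under $\nu$, the hidden tokens are distributed as the arrivals in $[\tau-\delta,\tau]$. Let $\bar m_{ik}$ be $m^{\tau-\delta}_{ik}$ evaluated at $z$ plus the tokens that are not hidden.

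Call bidder $i$ \emph{marked} if she has exactly one token in the window, and that token is hidden and of an active type $(i,k,j)$. Define
\[
\Gamma_i(x)=
\begin{cases}
2^{j-k}w_k\min\{x,\bar m_{ik}\}&\text{if $i$ is marked,}\\
b(v_i)\,x&\text{otherwise,}
\end{cases}
\]
where $b(0)=0$ and $b(j')=2^{-J}w_{j'}$ for $j'\ge1$. Let $\bm\xi$ maximize $\sum_i\Gamma_i(\xi_i)$ over $\X$.

\emph{Step 2: marked bidders are almost fully served.} When $i$ is marked with type $t=(i,k,j)$, write the window as $u+t$ and let $m_{ik}=m^\tau_{ik}(z+u)$ as before. Let $\bm\xi^0\in\X$ be the expectation of $\bm S$ over $z'$, given $z$ and the window. Then $\xi^0_i=m_{ik}$ for every marked $i$. Put
\[
\Delta=\sum_{i\text{ marked}}2^{j-k}w_k\,|m_{ik}-\bar m_{ik}|,\qquad
N=\sum_{i\text{ marked}}2^{j-k}w_k\,(m_{ik}-\xi_i)^+ .
\]
Comparing the objective at $\bm\xi$ and at $\bm\xi^0$ gives
\[
\sum_{i\text{ marked}}2^{j-k}w_k(\bar m_{ik}-\xi_i)^+\le\Delta+f(b(\vv)),
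\]
and therefore $N\le2\Delta+f(b(\vv))$.

Now draw $\vv\sim\mu$, so that the window has law $\nu$. From here on, expectations also average over the choice of hidden tokens. Each rung has at most $2J$ active types, and each of them satisfies
\begin{equation}\label{eq:weight}
2^{j-k}w_k\cdot c_t\cdot\frac\delta\sigma=\frac\delta2R_{ik}.
\end{equation}
So $\nu(u+t)=c_t\nu(u)$ and \eqref{eq:stable} give $\E\Delta\le\delta F/300$.

Posting the price $w_j$ to everyone earns $w_j\,\E_\mu f(\mathbf 1[\vv\ge j])$, which is at most $B$. By subadditivity, $\E_\mu f(b(\vv))\le2^{-J}KB\le\delta B$. Altogether,
\begin{equation}\label{eq:short}
\E N\le\delta\,(F/150+B).
\end{equation}

\emph{Step 3: a high bid does at least as well as a hidden token.} Fix $i$, $z$, an $i$-free $u$, the hidden tokens of $u$, and a line $\s$. Let $\xi_i(j',\s)$ be the allocation of bidder $i$ when her level is $j'$ and the window is $u$. For a bad rung $k$, define
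\[
\xi^*_k(\s)=\min_{\tp(k)<j'\le K}\xi_i(j',\s).
\]
The range is not empty, because a bad rung has $\far_k>0$ on some line. Note that $\xi^*_k(\s)$ is non-decreasing in $k$.

Suppose instead that $i$ has an arbitrary level and one additional hidden token of an active type $(i,k,j)$. We claim that her allocation $\xi_i$ is then at most $\xi^*_k(\s)$. The terms $\Gamma$ of the other bidders are the same in the two situations. Her own term $\Gamma_i$ has slope at most
\[
2^{j-k}w_k\le2^{k-\tp(k)}w_{\tp(k)}\le2^{-J}w_{\tp(k)}<b(j')\qquad\text{for all }j'>\tp(k).
\]
Let $\xi'_i=\xi_i(j',\s)$. Adding the two optimality inequalities gives $\Gamma_i(\xi_i)-\Gamma_i(\xi'_i)\ge b(j')(\xi_i-\xi_i')$. This is impossible if $\xi_i>\xi_i'$, which proves the claim.

\emph{Step 4: selecting lines.} Fix $i$, $z$, and an $i$-free $u$. Let $k_1<k_2<\cdots$ be the bad rungs over all blocks. For each bad rung $k$, choose a level $j(k)$ that witnesses its badness, and define
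\[
\rho_k(\s)=\frac{\beta(\s)\,\lambda_{k,j(k)}(\s)}{\Lambda_{k,j(k)}},\qquad h_k(\s)=R_k\,\rho_k(\s).
\]
Each $\rho_k$ is a probability distribution on lines. Let $\mathcal L_{k_a}$ consist of the lines that are far for $(k_a,j(k_a))$ and satisfy
\[
h_{k_{a+d}}(\s)\le2^{-d}h_{k_a}(\s)\qquad\text{for all }d\ge1.
\]
This condition will keep several rungs from being charged to the same mass of $\Psi$. By \eqref{eq:lac}, a line that violates it at $d$ has $\rho_{k_a}(\s)\le8^{-d}\rho_{k_{a+d}}(\s)$. Hence every bad rung satisfies
\begin{equation}\label{eq:third}
\rho_k(\mathcal L_k)\ge\frac12-\sum_{d\ge1}8^{-d}\ge\frac13 .
\end{equation}

For $\s\in\mathcal L_k$, the bound $\Lambda_{k,j(k)}\ge R_k$ gives $h_k(\s)\le\beta(\s)\lambda_{k,j(k)}(\s)\le4\beta(\s)\far_k(\s)$. It follows that
\begin{equation}\label{eq:tail}
\sum_{\text{bad }k'\ge k}h_{k'}(\s)\le8\beta(\s)\far_k(\s).
\end{equation}

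\emph{Step 5: charging.} By \eqref{eq:third}, we have $\Bad/3\le X_1+X_2$, where
\[
X_1=\sum_i\E\sum_{\text{bad }k}\ \sum_{\s\in\mathcal L_k}h_k(\s)\,\big(m_{ik}-\xi^*_k(\s)\big)^+,\qquad
X_2=\sum_i\E\sum_{\text{bad }k}\ \sum_{\s\in\mathcal L_k}h_k(\s)\,\xi^*_k(\s).
\]

To bound $X_1$, let $t=(i,k,j(k))$. Given $z$, inequality \eqref{eq:add2} shows that the line is $\s$ and the window is $u+t$ with probability at least $\nu(u)c_t\rho_k(\s)/e$. If $t$ is also hidden, then by Step 3 bidder $i$ contributes at least $2^{j(k)-k}w_k(m_{ik}-\xi_k^*(\s))^+$ to $N$. So \eqref{eq:weight} gives $\E N\ge\frac{\delta}{2e}X_1$. By \eqref{eq:short},
\[
X_1\le2e\,(F/150+B).
\]

To bound $X_2$, fix a line $\s$ and consider the bad rungs $k$ with $\s\in\mathcal L_k$. Let $k^-$ denote the preceding such rung, with $\xi^*_{k^-}=0$ for the first one. Summation by parts over these rungs and \eqref{eq:tail} give
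\[
\sum_kh_k(\s)\xi^*_k(\s)\ \le\ 8\beta(\s)\sum_k\big(\xi^*_k(\s)-\xi^*_{k^-}(\s)\big)\far_k(\s)\ \le\ 8\beta(\s)\sum_{j'}\Psi_i(j',\s)\,\xi_i(j',\s).
\]
For the last step, note that the coefficient of $\Psi_i(j',\s)$ telescopes either to zero or to some $\xi^*_k(\s)$ with $\tp(k)<j'$.

By \eqref{eq:infl}, $\nu(u)\beta(\s)\le e\,\pi(u\mid j',\s)$ for every $j'$. Summing and applying \eqref{eq:test},
\[
X_2\le8e\sum_{\vv}\sum_i\Psi_i(\vv)\,\E[\xi_i\mid\vv]\le8eB .
\]
Therefore $\Bad\le\frac{6e}{150}F+30eB\le F/8+82B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
If $B\le F/700$, then Lemma~\ref{lem:far} gives $\Bad\le F/4$, and Lemma~\ref{lem:near} gives $B\ge\sigma F/32000$. If $B>F/700$, the same bound holds trivially. By \eqref{eq:F} and Lemma~\ref{lem:ladder}, we have $B=\Omega(\sigma\,\Opt(\Dh))$ for every $\mu$ that satisfies \eqref{eq:dom}. The minimax theorem gives one truthful mechanism with this revenue on all such $\mu$, and hence on all $\D\succeq\Dh$. Finally, $1/\sigma=O(\log J)=O(\log\log\log n)$. \qed

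\section{A First-price Auction}\label{sec:fp}

Fix the ladder from Lemma~\ref{lem:ladder}. The auction proceeds as follows.
\begin{enumerate}
\item Each bidder $i$ bids either $0$, or $w_k/2$ for one of her rungs $k$.
\item Independently with probability $1/2$, the seller replaces bidder $i$ by a \emph{stand-in}. The stand-in bids $Y_i/2$, for a fresh sample $Y_i$.
\item For the resulting bids $\bm b$, the seller chooses $\bm x\in\X$ to maximize $\langle\bm b,\bm x\rangle$. The choice depends only on $\bm b$ and gives nothing to zero bids.
\item A bidder who was not replaced receives $x_i$ and pays $b_ix_i$. The allocations of stand-ins are discarded.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Fix a product distribution $\D\succeq\Dh$ and an equilibrium. Let $x_{ik}$ be the expectation of $x_i$ when position $i$ carries the bid $w_k/2$. It is non-decreasing in $k$. By independence, it is the same for bidder $i$, whatever her value, and for her stand-in. The stand-ins contribute
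\[
W=\frac14\sum_{i,k}R_{ik}\,x_{ik}
\]
to the expected objective, and the remainder of the objective is revenue. The maximum is at least what the stand-ins alone could achieve. By thinning, $\Rev+W\ge V/4$.

Call a rung $k$ of bidder $i$ \emph{steep} if it is her lowest rung, or if $x_{ik}\ge2x_{ik^-}$ for her preceding rung $k^-$. By \eqref{eq:lac}, any other rung satisfies $R_{ik}x_{ik}\le R_{ik^-}x_{ik^-}/8$. So steep rungs account for at least $7W/8$.

Let $k$ be steep with $x_{ik}>0$, and suppose that bidder $i$ has value $v\ge w_k$. Conditional on not being replaced, the bid $w_k/2$ gives her utility at least $vx_{ik}/2$. Every lower bid gives strictly less. So she bids at least $w_k/2$, and her unconditional expected payment is at least $w_kx_{ik}/4$. Her value can be coupled to be at least $Y_i$. Summing over steep rungs gives $\Rev\ge7W/8$.

Combining the two inequalities, $\Rev\ge\frac7{60}V=\Omega(\Opt(\Dh))$.
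\end{proof}

\section{Extensions}\label{sec:ext}

\paragraph{General Feasibility Constraints.}
The weak form of revenue monotonicity needs no downward closure. The approximate strong form does.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let each value under $\Dh$ be uniform on $\{0,1\}$. Serve everyone if a majority bids at least $1$, and charge $1$ to each pivotal member of that majority. This truthful mechanism earns $\frac n2\binom{n-1}{(n-1)/2}2^{-(n-1)}=\Omega(\sqrt n)$.

Now take any truthful mechanism, and let $x(\vv)$ be its common allocation. Let $g(\alpha)=\E\,x(\vv)$ when the values are independently $1$ with probability $\alpha$ and $0$ otherwise. By \eqref{eq:pay}, a bidder with value $0$ pays at most $0$, and a bidder with value $1$ pays at most $x(1,\vv_{-i})-x(0,\vv_{-i})$. So the revenue is at most
\[
\alpha\sum_i\E\big[x(1,\vv_{-i})-x(0,\vv_{-i})\big]=\alpha\,g'(\alpha).
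\]
Since $g(1)-g(1/2)\le1$, some $\alpha\in[1/2,1]$ has $g'(\alpha)\le2$. The corresponding distribution dominates $\Dh$.
\end{proof}

\paragraph{Side Information.}
In the signals model of \cite{DHP}, a larger signal means a stochastically larger value. Suppose that the seller knows the value distribution only for certain reference signals. She assigns each bidder the distribution of the nearest reference signal below the bidder's own, or the value $0$ if there is none. Theorem~\ref{thm:main} guarantees an $\Omega(1/\log\log\log n)$ fraction of the optimal revenue for these reference distributions, in every downward-closed environment. The same mechanism keeps this guarantee if an unobserved state of the market correlates the values, as long as they are independent and dominate the reference distributions in each state.

\end{document}
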